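# Aligning Causal Abstractions Two Clusters at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schooltink and Zennaro showed that, under faithfulness, the graphs of bijective $\mathcal L_2$-consistent $\alpha$-abstractions are exactly the Partial Cluster DAGs of the base model. We give a short, self-contained proof of both directions. It rests on one object: the response of a cluster to an intervention on all the other clusters. These responses are the mechanisms of the abstract model, and two of them at a time give a test for each edge. We also identify the faithfulness assumption that the theorem needs, and show that observational faithfulness is not enough.

**Keywords:** Causal Abstractions, Structural Causal Models, Partial Cluster DAG, Faithfulness

## 1. Introduction

A causal system can be described in more or less detail, and a coarse description is useful only if it predicts the effects of interventions correctly. There are two common ways to coarsen a model. A *graphical* abstraction merges or drops vertices of the causal graph. A *functional* abstraction maps variables and values, and requires the map to commute with interventions.

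Schooltink and Zennaro (2025), henceforth SZ, connect the two. Their main theorem says that a bijective $\mathcal L_2$-consistent $\alpha$-abstraction has a Partial Cluster DAG (PCDAG) as its graph, and that every PCDAG arises in this way (their Thms. 23 and 24, with Thms. 14 and 15 as special cases). Their proof finds blocking sets to recover directed edges. It treats confounding in four parts: non-adjacent, adjacent, preserved and newly created. For the converse it builds mechanisms by two recursive substitutions.

We replace these steps by one lemma, which states that every cluster satisfies a structural equation of its own. The converse direction consists of collecting these equations. For the forward direction we fix all clusters but two and read off the edges from the two equations that remain. No blocking set has to be found, and one test covers every kind of confounding. We use no result of SZ, and neither the Markov property nor the do-calculus.

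The hypothesis needs one clarification. SZ define faithfulness through d-separation, whereas their proofs (Apps. B.10 and B.11) use inequalities between interventional distributions. With observational faithfulness alone the forward direction is false (App. A.1). We prove it under the inequalities their argument uses, stated for clusters. We also show that once either model satisfies these inequalities, the conclusion holds if and only if the other model does too.

**Related Work.** Cluster DAGs are due to Anand et al. (2023), and $\alpha$-abstractions to Rischel (2020). A PCDAG combines clustering with the latent projection of Verma (1993). The single confounding rule in Def. 3 follows the mediated confounders of Schooltink and Zennaro (2026). Consistent coarse models have been constructed by marginalization (Rubenstein et al., 2017; Bongers et al., 2021) and by clustering (Anand et al., 2023; Xia and Bareinboim, 2024). Englberger and Dhami (2025) and Lorenz and Tull (2026) relate graphs and abstractions by categorical methods.

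Our ingredients are known. Lem. 5(b) is the composition property of Galles and Pearl (1998). Comparing conditioning with intervening is the do-see test of Kocaoglu et al. (2017). The closest antecedent of Lem. 6 is in Bongers et al. (2021, Sec. 7), where the same two comparisons, for single variables, are sufficient conditions for edges of a latent projection. Faithfulness as a converse of the do-calculus appears in Kocaoglu et al. (2019) and Zhou et al. (2025). Our contribution is to derive the whole correspondence from the cluster equations, and to settle which hypothesis it requires.

## 2. Preliminaries

We recall causal models first, and then the two kinds of abstraction.

**Notation.** Bold capitals are sets of variables and bold lowercase letters are their values. There are finitely many variables. Ranges are standard Borel spaces, so they may be discrete or continuous, and all maps are measurable. No positivity is assumed.

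### 2.1. Causality

**Definition 1 (Structural Causal Model)** An SCM $\mathcal M=\langle\mathbf U,\mathbf V,\mathcal F,P(\mathbf U)\rangle$ has mutually independent exogenous variables $\mathbf U$, endogenous variables $\mathbf V$, and for each $V\in\mathbf V$ a mechanism $f_V\in\mathcal F$ that computes $V$ from its parents in $\mathbf V\cup\mathbf U$. Its graph $G$ on $\mathbf V$ has $V\to W$ if $V$ is a parent of $W$, and $V\leftrightarrow W$ if $V$ and $W$ share an exogenous parent. Directed cycles are not allowed.

When discussing paths we draw exogenous variables as vertices, so that $V\leftrightarrow W$ becomes $V\leftarrow U\to W$. We give every endogenous variable a private exogenous parent, constant if necessary. This changes neither $G$ nor any distribution.

An intervention $do(\mathbf x)$, possibly empty, replaces the mechanisms of $\mathbf X\subseteq\mathbf V$ by the constants $\mathbf x$ and deletes the edges into $\mathbf X$. For each $\mathbf u$, evaluation in topological order gives the unique solution of the resulting equations. Each variable is computed from its remaining ancestors alone.

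**Faithfulness.** For disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$, consider the identities

$$P(\mathbf Y\mid do(\mathbf x),do(\mathbf z))=P(\mathbf Y\mid do(\mathbf z)),\tag{1}$$

$$P(\mathbf Y\mid do(\mathbf x),do(\mathbf z))=P(\mathbf Y\mid \mathbf x,do(\mathbf z)).\tag{2}$$

We say that (1) *holds* if it is true for all $\mathbf x$ and $\mathbf z$. We say that (2) holds if it is true for all $\mathbf z$ and $P(\mathbf X\mid do(\mathbf z))$-almost all $\mathbf x$. A path from $\mathbf X$ to $\mathbf Y$ is *open* if it has no collider and no intermediate vertex in $\mathbf X\cup\mathbf Y\cup\mathbf Z$.

**Definition 2 ($\mathcal L_2$-Faithfulness)** An SCM is $\mathcal L_2$-faithful if, for all such $\mathbf X,\mathbf Y,\mathbf Z$:

1. Identity (1) fails whenever some open path starts with an edge pointing out of $\mathbf X$.
2. Identity (2) fails whenever some open path starts with an edge pointing into $\mathbf X$.

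In words, open paths do not cancel. The two conditions are the converses of Rules 3 and 2 of the do-calculus (Pearl, 2009) with no further conditioning. Every graph carries an $\mathcal L_2$-faithful model (App. A.3).

### 2.2. Graphical Abstraction

A *partial clustering* $\varphi$ partitions a set $\mathbf R\subseteq\mathbf V$ into nonempty *clusters*. Its *remainder* is $\mathbf Q=\mathbf V\setminus\mathbf R$. For a cluster $\mathbf C$ and a variable $W\notin\mathbf C$, exogenous or endogenous, write $W\rightsquigarrow\mathbf C$ if some directed path from $W$ to a member of $\mathbf C$ has all its intermediate vertices in $\mathbf Q$.

**Definition 3 (Partial CDAG)** The graph $G_\varphi$ has the clusters as vertices. For distinct clusters $\mathbf A,\mathbf B$, it contains:

1. $\mathbf A\to\mathbf B$ if and only if $W\rightsquigarrow\mathbf B$ for some $W\in\mathbf A$.
2. $\mathbf A\leftrightarrow\mathbf B$ if and only if $W\rightsquigarrow\mathbf A$ and $W\rightsquigarrow\mathbf B$ for some $W\in\mathbf U\cup\mathbf Q$.

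If $G_\varphi$ is acyclic, it is a *PCDAG* of $G$. If also $\mathbf Q=\emptyset$, it is a *Cluster DAG* (CDAG).

This is Def. 16 of SZ with the confounding rules merged. The case $W\in\mathbf Q$ is their Rule 2B. The case $W\in\mathbf U$ is their Rule 2A, unless the two paths share a further vertex, which then lies in $\mathbf Q$ and falls under Rule 2B. If $\mathbf Q=\emptyset$ and all clusters are singletons, then $G_\varphi=G$.

### 2.3. Functional Abstraction

**Definition 4 (Bijective $\mathcal L_2$-Consistent $\alpha$-Abstraction)** A bijective $\alpha$-abstraction $\boldsymbol\alpha:\mathcal M\to\mathcal M'$ consists of a partial clustering $\varphi$ of $\mathcal M$, with one cluster for each endogenous variable of $\mathcal M'$, and a bijection $\alpha_{\mathbf C}$ from the range of each cluster $\mathbf C$ to the range of the matching variable. It is $\mathcal L_2$-consistent if

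$$P_{\mathcal M'}\big(\varphi(\mathbf Y)\mid do(\alpha_{\mathbf X}(\mathbf x))\big)=(\alpha_{\mathbf Y})_\#\,P_{\mathcal M}(\mathbf Y\mid do(\mathbf x))$$

for all unions of clusters $\mathbf X,\mathbf Y$ and all $\mathbf x$. Here $\varphi(\mathbf Y)$ is the matching set of variables, $\alpha_{\mathbf X}$ and $\alpha_{\mathbf Y}$ act cluster by cluster, and $\#$ denotes pushforward.

We identify each variable of $\mathcal M'$ with its cluster, and write $G'$ for the graph of $\mathcal M'$.

## 3. Aligning Edges and Interventions

Fix an SCM $\mathcal M$ and a partial clustering $\varphi$. In this section $G_\varphi$ may have cycles. Define the *response* of a cluster $\mathbf C$ by

$$F_{\mathbf C}(\mathbf r,\mathbf u)=\text{the value of }\mathbf C\text{ in }\mathcal M\text{ under }do(\mathbf R\setminus\mathbf C=\mathbf r)\text{ when }\mathbf U=\mathbf u .$$

It is a composition of mechanisms, hence measurable. The first lemma says that it acts as a mechanism for $\mathbf C$.

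**Lemma 5 (Clusters Satisfy Structural Equations)** *For every cluster $\mathbf C$:*

*(a) $F_{\mathbf C}$ depends only on the arguments $W$ with $W\rightsquigarrow\mathbf C$.*

*(b) Under any intervention on a subset of $\mathbf R\setminus\mathbf C$, the equation $\mathbf C=F_{\mathbf C}(\mathbf R\setminus\mathbf C,\mathbf U)$ holds for every value of $\mathbf U$.*

[Proof in App. B.1.]

If we intervene on all clusters but two, only two of these equations are left. They show which edges join the pair.

**Lemma 6 (Two Tests Determine the Edges)** *Let $\mathcal M$ be $\mathcal L_2$-faithful and let $\mathbf A,\mathbf B$ be distinct clusters. In (1) and (2) take $\mathbf X=\mathbf A$, $\mathbf Y=\mathbf B$ and $\mathbf Z=\mathbf R\setminus(\mathbf A\cup\mathbf B)$. Then, in $G_\varphi$:*

*(a) $\mathbf A\to\mathbf B$ is present if and only if (1) fails.*

*(b) Provided $\mathbf B\to\mathbf A$ is absent, $\mathbf A\leftrightarrow\mathbf B$ is present if and only if (2) fails.*

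*The "if" parts hold without faithfulness.* [Proof in App. B.2.]

Call a model *pairwise faithful* for a clustering if the two "only if" parts hold for all pairs of clusters. This consequence of $\mathcal L_2$-faithfulness is all that we need. It consists of the inequalities used in Apps. B.10 and B.11 of SZ, stated for clusters. (When no directed edge joins the pair, (1) holds, so the failure of (2) is their condition of dependence under $do(\mathbf z)$.) Assuming the inequalities only between single variables of $\mathcal M$ would not suffice (App. A.2).

## 4. Aligning PCDAGs and $\alpha$-Abstractions

In the direction from abstractions to graphs, we apply Lem. 6 twice: to $\mathcal M$ with the clustering $\varphi$, and to $\mathcal M'$ with singleton clusters. Pairwise faithfulness below refers to these two clusterings.

**Theorem 7 ($\alpha$-Abstraction $\Rightarrow$ PCDAG)** *Let $\boldsymbol\alpha:\mathcal M\to\mathcal M'$ be a bijective $\mathcal L_2$-consistent $\alpha$-abstraction. If both models are $\mathcal L_2$-faithful, or merely pairwise faithful, then $G_\varphi$ is a PCDAG and $G'=G_\varphi$. If only $\mathcal M$ is, then $G_\varphi$ is still a PCDAG and $G'$ contains all its edges.* [Proof in App. B.3.]

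In the other direction, the responses serve as the abstract mechanisms, and no faithfulness is needed.

**Theorem 8 (PCDAG $\Rightarrow$ $\alpha$-Abstraction)** *For every SCM $\mathcal M$ and every PCDAG $G_\varphi$ of its graph, there are an SCM $\mathcal M'$ with graph $G_\varphi$ and a bijective $\mathcal L_2$-consistent $\alpha$-abstraction $\mathcal M\to\mathcal M'$ with clustering $\varphi$.* [Proof in App. B.4.]

Taking $\mathbf R=\mathbf V$ gives both theorems for CDAGs.

The hypothesis of Thm. 7 is sharp in the following sense. Under a bijective $\mathcal L_2$-consistent abstraction, the tests of Lem. 6 have the same outcomes in both models. If $G'=G_\varphi$, the edges are the same too, so one model is pairwise faithful exactly when the other is. Hence, given pairwise faithfulness of either model, that of the other is *necessary and sufficient* for $G'=G_\varphi$.

In particular, the model of Thm. 8 inherits pairwise faithfulness from $\mathcal M$. For an $\mathcal L_2$-faithful $\mathcal M$, the PCDAGs of $G$ are therefore exactly the graphs of its pairwise faithful, bijective, $\mathcal L_2$-consistent abstractions.

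## 5. Relation to $\tau$-Abstractions

The model built for Thm. 8 agrees with $\mathcal M$ for each $\mathbf u$, and not only in distribution. Let $\tau$ be the projection onto $\mathbf R$, grouped into clusters. Writing $\mathcal M(\mathbf u,do(\mathbf x))$ for the solution of a model, we have

$$\tau\big(\mathcal M(\mathbf u,do(\mathbf x))\big)=\mathcal M'(\mathbf u,do(\mathbf x))$$

for every intervention on whole clusters. This is the compatibility condition of Beckers and Halpern (2019), for a constructive map $\tau$ and the identity on exogenous values. The restriction to whole clusters matters; see Fan and Zhang (2026). SZ also compare the two functional frameworks for non-bijective maps (their Cor. 25). That is a separate statement, which we neither use nor reprove.

## 6. Conclusion

The correspondence between PCDAGs and bijective $\mathcal L_2$-consistent $\alpha$-abstractions follows from the fact that clusters satisfy structural equations. Taken together, the equations form a consistent abstract model. Taken two at a time, they determine its edges from interventional distributions. The only assumption added to consistency is that no edge is hidden from its test by a cancellation.

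## Appendix A. Supplements

These examples concern the hypothesis of Thm. 7. The proofs in App. B do not use them.

### A.1. Example: Observational Faithfulness Is Not Enough

Let $U$ and $N$ be independent bits with $P(U=1)=1/2$ and $P(N=1)=1/4$. With $\oplus$ denoting addition modulo 2, define

$$\mathcal M_1:\ X=U\oplus N,\ \ Y=X\oplus N;\qquad\qquad \mathcal M_2:\ X=U,\ \ Y=X\oplus N.$$

In both models $X$ is uniform and independent of $N$, and $Y$ has the same mechanism. All interventional distributions therefore agree, and the identity is a bijective $\mathcal L_2$-consistent abstraction in either direction.

In both models $X$ and $Y$ are adjacent and dependent, so d-separation coincides with independence. Yet only $\mathcal M_1$ has the edge $X\leftrightarrow Y$, so neither graph is the CDAG of the other under this abstraction. Since $\mathcal M_2$ is $\mathcal L_2$-faithful, the example also shows that equality of the graphs needs a hypothesis on each of the two models.

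### A.2. Example: Single Variables vs. Clusters

Let $U_1,U_2$ be uniform bits and let $N$ be uniform on $\{1,\dots,8\}$, all independent. Define $\mathcal M$ by $X_1=U_1$, $X_2=U_2$ and

$$Y=\mathbf 1\big[N\le 3+X_1+X_2+k(X_1\oplus U_1,\,X_2\oplus U_2)\big],$$

where $k(0,0)=0$, $k(0,1)=k(1,0)=1$ and $k(1,1)=-2$. The edges are $X_i\to Y$ and $X_i\leftrightarrow Y$ for $i=1,2$. The values of $8P(Y=1\mid\cdot)$ are:

| | $X_1$ ignored | $x_1$ observed | $do(x_1)$ |
|---|---|---|---|
| $X_2$ ignored | $4$ | $x_1+7/2$ | $x_1+4$ |
| $do(x_2)$ | $x_2+4$ | $x_1+x_2+7/2$ | $x_1+x_2+3$ |

In each row the last entry differs, as a function, from the other two, and the middle entry varies with $x_1$. The model is symmetric in $X_1$ and $X_2$, and no open path joins them. So Def. 2 is satisfied whenever $\mathbf X$ and $\mathbf Y$ are singletons.

Now take the clusters $\mathbf A=\{X_1,X_2\}$ and $\{Y\}$. The term $k$ vanishes when $\mathbf A$ is left alone, and has mean zero under $do(\mathbf a)$. Deleting it therefore gives a bijective $\mathcal L_2$-consistent abstraction. This abstraction is $\mathcal L_2$-faithful and its only edge is $\mathbf A\to Y$, whereas the CDAG also contains $\mathbf A\leftrightarrow Y$.

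### A.3. Example: Every Graph Has an $\mathcal L_2$-Faithful Model

Take one standard normal exogenous variable for each vertex and each bidirected edge, and let every endogenous variable be the sum of its parents. Under any intervention, each variable is linear in the assigned values and the exogenous variables. The coefficients count directed paths, so they are nonnegative.

An open path that points out of $\mathbf X$ is directed. It makes the mean of $\mathbf Y$ vary with $\mathbf x$, so (1) fails.

For (2), write $\mathbf Y=L\mathbf x+L'\mathbf z+\mathbf N$ under $do(\mathbf x,\mathbf z)$, with $\mathbf N$ linear in $\mathbf U$. Under $do(\mathbf z)$ we have $\mathbf Y=L\mathbf X+L'\mathbf z+\mathbf N$, so (2) would make $\mathbf N$ independent of $\mathbf X$. An open path that points into $\mathbf X$ has a source $T\notin\mathbf X\cup\mathbf Z$ from which it is directed to both ends, possibly with $T\in\mathbf Y$. Take $T$ if it is exogenous, and its private parent otherwise. This variable has a positive coefficient in a component of $\mathbf X$ and in a component of $\mathbf N$. Those components have positive covariance, so (2) fails.

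## Appendix B. Proofs

### B.1. Proof of Lemma 5 (Clusters Satisfy Structural Equations)

(a) After intervening on $\mathbf R\setminus\mathbf C$, an argument $W$ can affect $\mathbf C$ only if a directed path from $W$ to $\mathbf C$ remains. Stop such a path when it first enters $\mathbf C$. No edge enters $\mathbf U$ or $\mathbf R\setminus\mathbf C$, so its intermediate vertices lie in $\mathbf Q$. Thus $W\rightsquigarrow\mathbf C$.

(b) Fix $\mathbf u$. Let $\mathbf v$ be the solution under the given intervention, and let $\mathbf r$ be its restriction to $\mathbf R\setminus\mathbf C$. Then $\mathbf v$ also solves the equations under $do(\mathbf r)$: those for $\mathbf C\cup\mathbf Q$ are unchanged, and the others hold by the choice of $\mathbf r$. Solutions are unique, so the restriction of $\mathbf v$ to $\mathbf C$ is $F_{\mathbf C}(\mathbf r,\mathbf u)$. ∎

### B.2. Proof of Lemma 6 (Two Tests Determine the Edges)

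**If.** We prove the contrapositives. Under $do(\mathbf a,\mathbf z)$, the value of $\mathbf B$ is $F_{\mathbf B}(\mathbf a,\mathbf z,\mathbf U)$ by definition. Under $do(\mathbf z)$, Lem. 5(b) gives

$$\mathbf A=F_{\mathbf A}(\mathbf B,\mathbf z,\mathbf U),\qquad \mathbf B=F_{\mathbf B}(\mathbf A,\mathbf z,\mathbf U).$$

Suppose $\mathbf A\to\mathbf B$ is absent. By Lem. 5(a), $F_{\mathbf B}$ ignores its first argument. So $\mathbf B$ is the same under both interventions, and (1) holds.

Suppose $\mathbf B\to\mathbf A$ and $\mathbf A\leftrightarrow\mathbf B$ are absent. By Lem. 5(a), $F_{\mathbf A}$ ignores its first argument, and $F_{\mathbf A}$ and $F_{\mathbf B}$ use disjoint sets of exogenous variables. Under $do(\mathbf z)$, therefore, $\mathbf A$ is independent of the exogenous variables used by $F_{\mathbf B}$. By Fubini's theorem, the conditional law of $\mathbf B$ given $\mathbf A=\mathbf a$ is the law of $F_{\mathbf B}(\mathbf a,\mathbf z,\mathbf U)$ for almost all $\mathbf a$. This is (2).

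**Only if.** Since $\mathbf A\cup\mathbf B\cup\mathbf Z=\mathbf R$, any path from $\mathbf A$ to $\mathbf B$ through $\mathbf U\cup\mathbf Q$ without a collider is open. Rule 1 of Def. 3 supplies such a path pointing out of $\mathbf A$. The two paths of Rule 2, joined at their last common vertex, supply one pointing into $\mathbf A$. By $\mathcal L_2$-faithfulness, (1) fails in the first case and (2) fails in the second. ∎

### B.3. Proof of Theorem 7 ($\alpha$-Abstraction $\Rightarrow$ PCDAG)

Rename the values of $\mathcal M'$ so that every $\alpha_{\mathbf C}$ is the identity. Consistency now says that the clusters have the same joint law in both models under every intervention on whole clusters. So each test of Lem. 6 has the same outcome for $\mathcal M$ with the clustering $\varphi$ as for $\mathcal M'$ with singleton clusters.

Use the "only if" parts of the lemma for $\mathcal M$ and the "if" parts for $\mathcal M'$. Part (a) gives

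$$\mathbf A\to\mathbf B\text{ in }G_\varphi\ \Longrightarrow\ (1)\text{ fails}\ \Longrightarrow\ \mathbf A\to\mathbf B\text{ in }G'.$$

Since $G'$ is acyclic, so is $G_\varphi$. Also, any two clusters can be named $\mathbf A,\mathbf B$ so that $\mathbf B\to\mathbf A$ is absent from $G'$, and hence from $G_\varphi$. Part (b) then gives

$$\mathbf A\leftrightarrow\mathbf B\text{ in }G_\varphi\ \Longrightarrow\ (2)\text{ fails}\ \Longrightarrow\ \mathbf A\leftrightarrow\mathbf B\text{ in }G'.$$

Thus $G'$ contains every edge of $G_\varphi$. If $\mathcal M'$ is pairwise faithful as well, all four implications are equivalences, and $G'=G_\varphi$. ∎

### B.4. Proof of Theorem 8 (PCDAG $\Rightarrow$ $\alpha$-Abstraction)

Let $\mathcal M'$ have the same $\mathbf U$ and $P(\mathbf U)$ as $\mathcal M$, and one variable for each cluster $\mathbf C$, with the range of $\mathbf C$ and the mechanism $F_{\mathbf C}$. By Lem. 5(a), we may take as its parents the exogenous variables $W\rightsquigarrow\mathbf C$ and the clusters containing some $W\rightsquigarrow\mathbf C$.

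The directed edges of $\mathcal M'$ are then those of Rule 1. Its bidirected edges are those of Rule 2, because a witness $W\in\mathbf Q$ can be replaced by its private exogenous parent. So the graph of $\mathcal M'$ is $G_\varphi$, which is acyclic.

Fix $\mathbf u$ and an intervention on whole clusters. By Lem. 5(b), the values of the clusters in $\mathcal M$ solve the equations of $\mathcal M'$ under that intervention. Solutions are unique, so the two models give every cluster the same value. Taking laws over $\mathbf u$ gives $\mathcal L_2$-consistency, with every $\alpha_{\mathbf C}$ the identity. ∎
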